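\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{\emph{Proof:}}\ }{\hspace*{\fill}$\blacksquare$\par\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Bf}{B_{\mathrm f}}
\newcommand{\Bc}{B_{\mathrm c}}
\newcommand{\Wf}{W_{\mathrm f}}
\newcommand{\Wc}{W_{\mathrm c}}

\title{The finite-horizon LQ problem with two-sided boundary conditions, without the symplectic pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

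\begin{abstract}
This note gives an elementary proof of the theorem of Ferrante and Ntogramatzidis that parameterises all solutions of the discrete-time finite-horizon LQ problem with positive semidefinite cost and affine end-point constraints. As in their work, the constrained generalised algebraic Riccati equation is assumed to have a symmetric solution. Completing the square removes part of the input from the cost. Eliminating this part leaves a static problem with two linear constraints, whose Lagrange conditions are the desired parameterisation. Neither the costate equation nor the extended symplectic pencil is needed. The argument also removes the lower bound on the horizon in the original theorem, and gives the boundary equation explicitly.

\medskip
\noindent\textbf{Keywords:} LQ optimal control, generalised discrete algebraic Riccati equation, two-sided boundary conditions, completion of squares.
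\end{abstract}

\section{Introduction}

This paper is concerned with discrete-time linear-quadratic (LQ) problems on a finite interval in which the initial and terminal states are jointly weighted and jointly constrained. The standard regulator, the transfer between two assigned states and the periodic problem all belong to this class.

Closed-form solutions based on algebraic Riccati equations were obtained in \cite{FMN} for the continuous time and in \cite{FN05,FN07} for the discrete time. The discrete-time results require the extended symplectic pencil to be regular, and the system to be controllable \cite{FN05} or modulus controllable \cite{FN07}. Ferrante and Ntogramatzidis removed both requirements in \cite[Theorem 4.1]{FN}. They assume that the constrained generalised Riccati equation has a solution, and that the horizon exceeds a certain controllability index. They then show that all optimal trajectories come from one linear system of $2n$ equations, where $n$ is the dimension of the state.

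Their proof, the only one known to us, starts from the state--costate optimality conditions of \cite{FN07}. It triangularises the associated pencil, refines the result into a $6\times 6$ block form, and solves the six resulting equations along the time interval. One part of the costate is shown to vanish, and the other is substituted into the boundary conditions.

The aim of this note is to reach the same parameterisation without any of these steps. After the square is completed, the cost depends only on the end-points and on one component of the input. The other component acts as a slack variable in the equation for the terminal state. Once it is eliminated, the entire dynamics amount to one linear constraint, and the multiplier of that constraint is the only dual variable left in the solution. No invariant subspace enters the argument, and for this reason it applies to every horizon $T\ge 1$.

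The ingredients are classical. For completion of squares see \cite{Brockett,Willems}, and for minimum-energy transfers see \cite{Kalman}. The two are combined, for instance, in \cite[Section 5]{Gashi}, for a stochastic problem with fixed end-points. The factorisation behind Lemma \ref{lem:square} appears in \cite[proof of Theorem 3.1]{FNg}. The splitting of input and state, the choice of unknowns and the running example are taken from \cite{FN}. Our contribution is the short derivation, together with its extension to short horizons. The results of \cite{FN} on the eigenstructure of the pencil are neither used nor reproved.

The proof is self-contained and ends with Theorem \ref{thm:main}. Remark \ref{rem:same} then identifies our formulae with those of \cite{FN}, and Remark \ref{rem:slips} records two slips in that paper which must be corrected in the comparison. All numbered references to \cite{FN} are to its arXiv version.

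\section{Statement of the problem}

A prime denotes transposition, a dagger the Moore--Penrose pseudo-inverse, and $\col(\cdot)$ vertical stacking. Blocks of size zero are allowed. Let $T\ge 1$, and consider the system
\begin{equation}\label{sys}
x(t+1)=A\,x(t)+B\,u(t),\qquad t\in\{0,\ldots,T-1\},
\end{equation}
with $x(t)\in\real^n$ and $u(t)\in\real^m$. A pair $(x,u)$ satisfying (\ref{sys}) is called a trajectory. Its end-points are collected in the vector $e\triangleq\col(x(0),x(T))$ and are subject to
\begin{equation}\label{bc}
V e=v,
\end{equation}
where $v\in\real^q$ and $V\in\real^{q\times 2n}$ has full row rank. Let $K_V$ be a basis matrix of $\ker V$. The cost is specified by a vector $h\in\real^{2n}$ and by the matrices
\[
\Pi=\begin{bmatrix}Q&S\\ S'&R\end{bmatrix}=\Pi'\ge 0,\qquad H=H'\ge 0,
\]
of orders $n+m$ and $2n$, respectively. The block $R\in\real^{m\times m}$ may be singular.

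\begin{problem}\label{pro}
Among the trajectories that satisfy (\ref{bc}), find all those that minimise
\[
J(x,u)\triangleq\sum_{t=0}^{T-1}\begin{bmatrix}x(t)\\u(t)\end{bmatrix}'\Pi\begin{bmatrix}x(t)\\u(t)\end{bmatrix}+(e-h)'H(e-h).
\]
\end{problem}

The only optimality condition we need is the following standard form of the Lagrange rule.

\begin{lemma}\label{lem:lag}
Let $f$ be a real polynomial of degree at most two which is non-negative on $\mathcal A=\{z: Gz=b\}$. A point $z\in\mathcal A$ minimises $f$ on $\mathcal A$ if and only if $\nabla f(z)+G'\mu=0$ for some $\mu$.
\end{lemma}

\begin{proof}
Let $\delta\in\ker G$. The polynomial $f(z+s\delta)=f(z)+s\,\delta'\nabla f(z)+c\,s^2$ is non-negative for all real $s$, so that $c\ge0$. It is therefore minimal at $s=0$ if and only if $\delta'\nabla f(z)=0$. The lines $z+\real\delta$ cover $\mathcal A$, and $(\ker G)^\perp=\ima G'$.
\end{proof}

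\section{The generalised Riccati equation and the reduced problem}

For $X=X'\in\real^{n\times n}$ define
\[
S_X\triangleq A'XB+S,\quad R_X\triangleq R+B'XB,\quad K_X\triangleq R_X^\dagger S_X',\quad A_X\triangleq A-BK_X .
\]
As in \cite{FN}, we fix a solution $X$ of the constrained generalised discrete-time algebraic Riccati equation
\begin{equation}\label{care}
Q+A'XA-X=S_XR_X^\dagger S_X',\qquad \ker R_X\subseteq\ker S_X .
\end{equation}
No assumption is made on the sign of $X$ or on the spectrum of $A_X$.

Since $R_X$ is symmetric, there is an invertible $W=[\,\Wf\;\;\Wc\,]$ such that $W'R_XW=\diag(O,R_0)$, with $R_0$ invertible. The substitution
\begin{equation}\label{input}
u(t)=-K_X\,x(t)+\Wf\,u_1(t)+\Wc\,u_2(t)
\end{equation}
turns (\ref{sys}) into
\begin{equation}\label{closed}
x(t+1)=A_X\,x(t)+\Bf\,u_1(t)+\Bc\,u_2(t),\qquad \Bf\triangleq B\Wf,\quad \Bc\triangleq B\Wc .
\end{equation}
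Trajectories thus correspond one-to-one to triples $(x(0),u_1,u_2)$. The subscripts stand for ``free'' and ``costly'', as the next lemma explains.

\begin{lemma}\label{lem:square}
Along every trajectory, $J(x,u)$ is equal to
\[
J_X(e,u_2)\triangleq(e-h)'H(e-h)+e'\diag(X,-X)\,e+\sum_{t=0}^{T-1}u_2(t)'R_0\,u_2(t).
\]
\end{lemma}

\begin{proof}
The inclusion in (\ref{care}) gives $S_X=S_XR_X^\dagger R_X=K_X'R_X$. The equation in (\ref{care}) then reads $Q+A'XA-X=K_X'R_XK_X$. Hence, at each time $t$,
\[
\begin{bmatrix}x\\u\end{bmatrix}'\Pi\begin{bmatrix}x\\u\end{bmatrix}+(Ax+Bu)'X(Ax+Bu)-x'Xx=(u+K_Xx)'R_X(u+K_Xx)=u_2'R_0\,u_2 .
\]
On summing over $t$, the terms containing $X$ on the left telescope to $x(T)'Xx(T)-x(0)'Xx(0)$.
\end{proof}

We now eliminate $u_1$. Let
\[
\Gamma\triangleq[\,\Bf\;\;\;A_X\Bf\;\;\;\cdots\;\;\;A_X^{T-1}\Bf\,],\qquad U_1\triangleq\col(u_1(T-1),\ldots,u_1(0)).
\]
By (\ref{closed}), the trajectory determined by $(x(0),u_1,u_2)$ ends at a prescribed state $x(T)$ if and only if
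\begin{equation}\label{end}
\Gamma\,U_1=d,\qquad\text{where}\quad d\triangleq x(T)-A_X^T\,x(0)-\sum_{t=0}^{T-1}A_X^{T-1-t}\Bc\,u_2(t).
\end{equation}
Let $r\triangleq\rank\Gamma$. A change of state coordinates $x=\Theta\tilde x$ preserves the form of the problem, and replaces $X$ and $\Gamma$ by $\Theta'X\Theta$ and $\Theta^{-1}\Gamma$. We may therefore assume that the first $r$ basis vectors span $\ima\Gamma$. Write $x=\col(x_1,x_2)$ with $x_1\in\real^r$, and define
\[
Z\triangleq[\,O\;\;I_{n-r}\,],\qquad \Phi\triangleq ZA_X^T,\qquad C\triangleq[\,-\Phi\;\;\;Z\,],\qquad L_t\triangleq ZA_X^{T-1-t}\Bc .
\]
Since $\ima\Gamma=\ker Z$, equation (\ref{end}) can be solved for $U_1$ if and only if $Zd=0$, that is,
\begin{equation}\label{link}
C\,e-\sum_{t=0}^{T-1}L_t\,u_2(t)=0 .
\end{equation}
In that case its solutions are
\begin{equation}\label{u1}
U_1=\Gamma^\dagger d+(I-\Gamma^\dagger\Gamma)\,\omega,\qquad \omega\ \text{arbitrary}.
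\end{equation}

In other words, a pair $(e,u_2)$ comes from a trajectory exactly when it satisfies (\ref{link}), and (\ref{u1}) lists all the trajectories from which it comes. By Lemma \ref{lem:square} they all have cost $J_X(e,u_2)$. Problem \ref{pro} has thus become the \emph{reduced problem}
\[
\text{minimise } J_X(e,u_2)\ \text{ subject to (\ref{bc}) and (\ref{link})},
\]
in which $e$ and $u_2$ are the variables. On its feasible set $J_X$ is non-negative, because its values there are values of $J$.

\begin{example}\label{ex:run}
The running example of \cite{FN}, whose pencil is not regular, has
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}2&0\\1&1\end{bmatrix},\quad Q=\diag(0,1),\quad S=R=O .
\]
The matrix $X=\diag(0,1)$ solves (\ref{care}), with $R_X=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ and $A_X=\diag(1,0)$. The choice $\Wf=\col(-1,1)$, $\Wc=\col(1,1)$ gives $R_0=4$, $\Bf=\col(-2,0)$ and $\Bc=\col(2,2)$. Hence $r=1$, $\Phi=O$, $L_{T-1}=2$, and $L_t=0$ for $t<T-1$. The constraint (\ref{link}) is simply $x_2(T)=2\,u_2(T-1)$.
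\end{example}

\section{Solution of the LQ problem}

We apply Lemma \ref{lem:lag} to $\frac12J_X$, with a multiplier $\eta\in\real^q$ for (\ref{bc}) and a multiplier $p\in\real^{n-r}$ for (\ref{link}). Let $H_X\triangleq H+\diag(X,-X)$. Differentiating with respect to $u_2(t)$ and $e$, we find that a feasible pair $(e,u_2)$ is optimal if and only if, for some $p$ and $\eta$,
\begin{align}
u_2(t)&=R_0^{-1}L_t'\,p,\qquad t\in\{0,\ldots,T-1\},\label{u2}\\
H_X\,e+C'p+V'\eta&=Hh.\label{stat}
\end{align}

\subsection{Boundary conditions}

Since $\ima V'=\ker K_V'$, a vector $\eta$ satisfying (\ref{stat}) exists if and only if
\begin{equation}\label{trans}
K_V'\,(H_X\,e+C'p)=K_V'Hh .
\end{equation}
When (\ref{u2}) holds, the constraint (\ref{link}) takes the form
\begin{equation}\label{x2T}
x_2(T)=\Phi\,x(0)+P\,p,\qquad P\triangleq\sum_{t=0}^{T-1}L_tR_0^{-1}L_t' .
\end{equation}
Partition $\Phi=[\,\Phi_1\;\;\Phi_2\,]$ conformably with $x$. Then (\ref{x2T}) is the same as $e=E\zeta$, where
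\[
\zeta\triangleq\begin{bmatrix}x_1(0)\\x_1(T)\\x_2(0)\\p\end{bmatrix}\in\real^{2n},\qquad
E\triangleq\begin{bmatrix}I_r&O&O&O\\O&O&I_{n-r}&O\\O&I_r&O&O\\ \Phi_1&O&\Phi_2&P\end{bmatrix}.
\]
With this substitution, (\ref{bc}) and (\ref{trans}) become the square linear system
\begin{equation}\label{lin}
F\zeta=g,\qquad
F\triangleq\begin{bmatrix}VE\\[1mm] K_V'\big(H_XE+[\,O_{2n\times(n+r)}\;\;\;C'\,]\big)\end{bmatrix},\qquad
g\triangleq\begin{bmatrix}v\\[1mm] K_V'Hh\end{bmatrix}.
\end{equation}

Every step has been an equivalence. The solutions of the reduced problem are therefore exactly the pairs $(E\zeta,u_2)$ with $F\zeta=g$ and $u_2$ given by (\ref{u2}). The trajectories corresponding to each pair are given by (\ref{u1}). This completes the proof of the main result.

\begin{theorem}\label{thm:main}
Let $\Pi\ge0$, $H\ge0$ and $T\ge1$, and let $X=X'$ be a solution of (\ref{care}). Problem \ref{pro} is solvable if and only if (\ref{lin}) is solvable. Given a solution $\zeta$ of (\ref{lin}), set $\col(x(0),x(T))=E\zeta$, define $u_2$ by (\ref{u2}), and define $u_1$ by (\ref{u1}) with any $\omega$. Then the control (\ref{input}) steers $x(0)$ to $x(T)$ along an optimal trajectory. Every optimal trajectory arises in this way.
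\end{theorem}

\begin{remark}\label{rem:same}
\upshape
Theorem \ref{thm:main} contains \cite[Theorem 4.1]{FN}. Under the assumption on the horizon made there, $\ima\Gamma$ is the whole reachable subspace of $(A_X,\Bf)$, which is $A_X$-invariant. With the block indices of \cite{FN},
\[
A_X=\begin{bmatrix}A_{11}&A_{12}\\O&A_{22}\end{bmatrix},\qquad
\Bf=\begin{bmatrix}B_{21}\\O\end{bmatrix},\qquad
\Bc=\begin{bmatrix}B_{11}\\B_{12}\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}R_1\\O\end{bmatrix}.
\]
Thus $ZA_X=A_{22}Z$, so that $\Phi=[\,O\;\;A_{22}^T\,]$ and $L_t=A_{22}^{T-1-t}B_{12}$. Writing $\lambda_2(T)$ for $p$, formulae (\ref{u2}) and (\ref{u1}) become
\begin{align*}
u_2(t)&=R_0^{-1}B_{12}'(A_{22}')^{T-1-t}\lambda_2(T),\\
U_1&=R_1^\dagger\Big(x_1(T)-A_{11}^T\,x_1(0)-\sum_{t=0}^{T-1}A_{11}^{T-1-t}\xi(t)\Big)+(I-R_1^\dagger R_1)\,\omega,
\end{align*}
where $\xi(t)=A_{12}\,x_2(t)+B_{11}\,u_2(t)$. For the second formula, note that the vector subtracted from $x(T)$ in (\ref{end}) is the terminal state produced by $u_1=0$, and that $x_2$ does not depend on $u_1$. These are equations (28) and (32) of \cite{FN}.

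The boundary equation (34) of \cite{FN} is not written out there. It is defined by expressing (\ref{bc}) and the transversality condition
\begin{equation}\label{old}
K_V'\big(He+\col(\lambda(0),-\lambda(T))\big)=K_V'Hh
\end{equation}
in terms of $\zeta$, where $\lambda$ is the costate of the original problem. The change of variables in \cite[Lemma 3.3]{FN} is $\lambda=Xx-\col(\lambda_1,\lambda_2)$, and the transformed costate is found there to be $\lambda_1=0$, $\lambda_2(t)=(A_{22}')^{T-t}p$. Hence
\[
\col(\lambda(0),-\lambda(T))=\diag(X,-X)\,e+C'p .
\]
So (\ref{old}) is (\ref{trans}), and the boundary equation of \cite{FN} is (\ref{lin}).
\end{remark}

\begin{example}\label{ex:end}
Continuing Example \ref{ex:run}, impose $x(0)=x(T)$ and take $H=I_4$ and $h=\col(\alpha,\beta,0,0)$. Then $V=[\,I_2\;\;-I_2\,]$, $K_V=\col(I_2,I_2)$, $H_X=\diag(1,2,1,0)$, $C=[\,0\;\;0\;\;0\;\;1\,]$ and $P=1$. Equation (\ref{lin}) reads
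\[
\begin{bmatrix}1&-1&0&0\\0&0&1&-1\\1&1&0&0\\0&0&2&1\end{bmatrix}
\begin{bmatrix}x_1(0)\\x_1(T)\\x_2(0)\\p\end{bmatrix}
=\begin{bmatrix}0\\0\\ \alpha\\ \beta\end{bmatrix},
\]
whence $x(0)=x(T)=\col(\alpha/2,\beta/3)$ and $p=\beta/3$. The input $u_2$ vanishes except for $u_2(T-1)=\beta/6$, and $u_1$ is any sequence whose sum is $\beta/6$.

The end-points can be checked directly. Since $B$ is invertible, every state sequence can be realised, and for $x(0)=x(T)=\col(a,b)$ the cost is
\[
(a-\alpha)^2+a^2+(b-\beta)^2+2b^2+\sum_{t=1}^{T-1}x_2(t)^2 .
\]
Its minimum requires $a=\alpha/2$ and $b=\beta/3$.
\end{example}

\begin{remark}\label{rem:slips}
\upshape
Two slips in \cite{FN} have to be corrected in this comparison. First, equation (30) there has a minus sign in front of $P$, whereas equation (29), from which it is derived, gives the plus sign of (\ref{x2T}). Second, Example 4.1 there inserts the transformed costate into (\ref{old}) in place of $\lambda$. This produces $x_2(0)=\beta$ instead of the value $\beta/3$ verified above.
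\end{remark}

\section{Conclusions}

Given a symmetric solution of the constrained generalised Riccati equation, the positive semidefinite LQ problem with two-sided boundary conditions reduces to a static problem in the end-points and the penalised part of the input. One application of the Lagrange rule to this problem yields all optimal trajectories in the form found by Ferrante and Ntogramatzidis. Because the reduction uses only the states that the free input reaches in $T$ steps, it holds for horizons of any length.

\end{document}
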